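# Scaled principal components without a factor number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled Principal Component (PC) estimator of Barigozzi and Cho guards against a bounded number of superfluous factors by shrinking the sample eigenvectors that have large entries. We ask whether it needs a factor number at all. Consider an $n$-dimensional series of length $T$ whose idiosyncratic part has a smooth joint density. We show that the estimator remains consistent with *all* sample eigenvectors retained if $T=o(n^2)$, and that this condition cannot be weakened. We find the exact order of its worst-case over-estimation error for every number of superfluous components, and the exact constant when all are retained and $n\le T=o(n^2)$. The underlying fact is that sampling error prevents eigenvectors from being flat. At most $O_p(\sqrt T)$ non-leading sample eigenvectors have all their entries bounded by a given multiple of $n^{-1/2}$, and none does when $T=o(n\log n)$. In the latter regime, counting the flat eigenvectors recovers the factor number. Gaussian models with circulant idiosyncratic covariance show that both statements are sharp.

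## 1 Introduction

We observe $x_t=(x_{1t},\dots,x_{nt})^\top$, $1\le t\le T$, from the factor model

$$x_{it}=\chi_{it}+\varepsilon_{it},\qquad \chi_{it}=\lambda_i^\top f_t, \tag{1}$$

where the number $r\ge1$ of factors is fixed and unknown. Let $m=n\wedge T$, and let $(\hat\mu_j,\hat w_j)$, $j\le m$, be the leading eigenvalues and normalised eigenvectors of $\hat\Gamma_x=T^{-1}\sum_t x_tx_t^\top$. We call

$$\psi_j=\sqrt n\,\|\hat w_j\|_\infty\ \ge 1$$

the *peak* of $\hat w_j$. We say that $\hat w_j$ is *$L$-flat* if $\psi_j\le L$, and *spurious* if $j>r$.

With pervasive factors and bounded loadings, the first $r$ peaks are bounded. This led Barigozzi and Cho (2020) to the scaled PC estimator

$$\hat\chi_t^{\rm sc}(\hat r)=\sum_{j=1}^{\hat r}\nu_j^{-2}\,\hat w_j\hat w_j^\top x_t,\qquad \nu_j=\max\{1,\psi_j/c_w\}. \tag{2}$$

They proved that a blockwise version of (2) attains the oracle rate when $r<\hat r\le\bar r$ for a fixed $\bar r$.

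The weights in (2) do not involve $\hat r$, so one may ask why the sum is truncated. With $\hat r=m$, the ordinary PC estimator returns the data. The scaled estimator can do better only if nearly all spurious eigenvectors have large peaks. The population model gives no reason to expect this: a circulant idiosyncratic covariance, for example, has sinusoidal eigenvectors, all of which are $\sqrt2$-flat. Any guarantee must therefore come from the sampling error.

### 1.1 Our contributions

We determine how much flatness survives the sampling error. The worst-case behaviour has three regimes.

| Sample size | Flat spurious eigenvectors | Root mean squared over-estimation error of $\hat\chi^{\rm sc}(m)$ |
|---|---|---|
| $T\ll n\log n$ | none | $\asymp1/\log n$ |
| $n\log n\ll T\ll n^2$ | $\asymp\sqrt T$ | $\asymp1/\log(n^2/T)$ |
| $T\gtrsim n^2$ | $\asymp n$ | $\asymp1$ |

More generally, the worst-case mean squared error caused by $k$ superfluous components is of exact order

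$$\frac{k}{m\,\ell_k^2},\qquad\text{where}\quad \ell_k=\log\Big(e+\frac{k^2}{n+T}\Big)+\frac{n\log n}{n+T}. \tag{3}$$

Without scaling, the order is $k/m$. When all components are kept and $n\le T=o(n^2)$, the proportion of the idiosyncratic standard deviation that passes through the estimator is asymptotically at most $c_w^2/\{2\log(n^2/T)\}$, and the constant is attained.

These results concern the full-sample estimator, with no blockwise splitting. They allow serial and cross-sectional dependence and impose no regularity on the shape of the idiosyncratic spectrum. The main tool (Lemma 3) couples neighbouring sample eigenvectors with a randomly rotated basis of their span.

### 1.2 Relationship to the existing literature

Moon and Weidner (2015) and Onatski (2015) study the effect of a bounded number of extra factors. Barigozzi, Cho and Fryzlewicz (2018) introduced the capping of eigenvectors, and Fan and Liao (2022) obtain robustness from pre-specified weights. Liao, Tong, Wang and Xiu (2026) show that ordinary PC tolerates a fixed $\hat r>r$. They assume $n\asymp T$, serially independent noise and a regular spectrum, and they allow weaker factors than we do. Their analysis bounds the entries of spurious eigenvectors from above, whereas removing the bound on $\hat r$ requires bounds from below. Eigenvector information has been combined with eigenvalues to select the factor number by Freyaldenhoven (2022).

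For Wigner matrices, the order $\sqrt{\log n}$ of the peaks is known; see Theorem 4.3 of O'Rourke, Vu and Wang (2016) and Benigni and Lopatto (2022). The scale $n^2/T$ corresponds to the number of sites occupied by an eigenvector in the Rosenzweig–Porter model. For that model, see von Soosten and Warzel (2019), Benigni (2020), Cipolloni, Erdős and Henheik (2026) and Fyodorov, Shcherbina and Shcherbina (2026). This picture suggested our Example 1. The idea that noise mixes neighbouring eigenvectors also underlies the moment flow of Bourgade and Yau (2017). Those works use noise with independent entries, while our lower bounds on the peaks use only an operator norm bound and a one-sided bound on the Hessian of the log-density.

**Structure of the paper.** Section 2 gives the assumptions and the results on eigenvectors. Section 3 applies them to estimation, and Section 4 concludes. The propositions are proved in Appendix A and the supporting lemmas in Appendix B.

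**Notation.** The spectral (or Euclidean) and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_i$ is the $i$-th coordinate vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. Limits are taken as $m\to\infty$ with $\log n=o(T)$, and case distinctions between $n$ and $T$ are made along subsequences. We write $Y\asymp_p a$ if both $Y/a$ and $a/Y$ are $O_p(1)$.

## 2 The approximate factor model

### 2.1 Model and assumptions

Write (1) as $X=\Lambda F^\top+\mathcal E$, where $X$ and $\mathcal E$ are $n\times T$.

**Assumption 1 (Identification).**

(i) $\max_i\|\lambda_i\|\le\bar\lambda$, and $n^{-1}\Lambda^\top\Lambda$ converges to a matrix with smallest eigenvalue $\underline\mu>0$.

(ii) $T^{-1}F^\top F\to I_r$ in probability.

(iii) $\|\mathcal E\|=O_p(\sqrt{n+T})$.

(iv) $\max_iT^{-1}\sum_t\varepsilon_{it}^2=O_p(1)$, and $\max_i\|T^{-1}\sum_tf_t\varepsilon_{it}\|=O_p(\gamma_{nT})$ for some $\gamma_{nT}\to0$.

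**Assumption 2 (Smoothness).** Conditionally on some $\sigma$-algebra $\mathcal G\supset\sigma(F)$, the matrix $\mathcal E$ has a positive $C^2$ density $p$ on $\mathbb R^{n\times T}$ satisfying $-\nabla^2\log p\preceq\sigma^{-2}I$, for a fixed $\sigma>0$.

Assumption 1 is standard, and typically $\gamma_{nT}=\sqrt{\log n/T}$. Assumption 2 requires some randomness in every direction. It does not require log-concavity, stationarity or mixing. It holds in each of the following cases, in which the $\eta_{it}$ are i.i.d. Gaussian, logistic or Student variables, independent of the other ingredients.

- $\mathcal E$ is Gaussian and independent of $F$, and the covariance matrix of ${\rm vec}(\mathcal E)$ has eigenvalues at least $\sigma^2$.
- $\varepsilon_{it}=\varepsilon'_{it}+\eta_{it}$ for an arbitrary array $\varepsilon'$. Take $\mathcal G=\sigma(F,\varepsilon')$.
- $\varepsilon_t=A\varepsilon_{t-1}+B\eta_t$ with $\|A\|$ and $\|B^{-1}\|$ bounded. Take $\mathcal G=\sigma(F,\varepsilon_0)$.

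### 2.2 Peaks of the spurious eigenvectors

Let $N(L)=|\{r<j\le m:\psi_j\le L\}|$ and $\xi_k=k^2/(n+T)$.

**Proposition 1.** *Let Assumptions 1(iii) and 2 hold.*

*(i) We have $\displaystyle\max_{r<j\le m}\psi_j^{-2}=O_p\Big(\frac{n+T}{n\log n}\Big)$.*

*(ii) For any deterministic sequence $L>0$, we have $N(L)=O_p(e^{L^2}\sqrt{n+T})$.*

*(iii) Let $k\le m-r$ satisfy $\xi_k\to\infty$, and fix $\epsilon>0$. Then all but $o_p(k)$ of the indices $r<j\le r+k$ satisfy $\psi_j^2\ge(2-\epsilon)\log\xi_k$.*

To see where $\sqrt T$ comes from, let $T\ge n$. The spurious singular values $d_j$ of $X$ lie in an interval of length $O_p(\sqrt T)$. Rotating the $j$-th and $l$-th singular vectors into each other, on the left and the right simultaneously, moves $X$ by only $O(|d_j-d_l|)$. A smooth density should therefore be unable to hold a singular vector in place if many singular values lie within distance one of its own. Only $O_p(\sqrt T)$ singular values can avoid being crowded in this way.

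The following family shows that Proposition 1 is sharp, with $L$ fixed in part (ii).

**Example 1 (Circulant idiosyncratic covariance).** For $1\le s<n/2$, let $\mathcal F_s\subset\mathbb R^n$ be the plane spanned by $(\cos(2\pi si/n))_i$ and $(\sin(2\pi si/n))_i$. Choose $1\le q\le q_{\max}=\lfloor(n-1)/2\rfloor$. Let $\Gamma_\varepsilon^{-1}$ act on $\mathcal F_s$, $s\le q$, as multiplication by

$$\theta_s=\frac13+\frac{s}{3q},$$

and as the identity on the orthogonal complement of these planes. Take $r=1$ and $\lambda_i=1$, and let all $f_t\sim\mathcal N(0,1)$ and $\varepsilon_t\sim\mathcal N_n(0,\Gamma_\varepsilon)$ be independent. Since $I\preceq\Gamma_\varepsilon\preceq3I$, Assumptions 1–2 hold.

**Proposition 2.** *In Example 1, the following hold for large $n$.*

*(i) $\mathsf E\psi_j\le\sqrt{2\log n}+C$ for all $j\le m$.*

*Suppose further that $T\ge C_0n$ for a suitable absolute constant $C_0$, and let $J=\{2,\dots,2q+1\}$. There is an event $\mathcal A$ of probability at least $1-2e^{-n/2}$ on which $\hat\mu_j\in[4/3,4]$ for all $j\in J$, and for which the following hold.*

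*(ii) We have*
$$\mathsf E\Big[\frac{\mathbb I_{\mathcal A}}{2q}\sum_{j\in J}\psi_j\Big]\le\sqrt{2\log(e+q^2/T)}+C+C\sqrt{\frac{n\log n}{T}},$$
*and the last term can be omitted if $q=q_{\max}$.*

*(iii) If $q\le\sqrt T/28$, then*
$$\mathsf E\Big[\frac{\mathbb I_{\mathcal A}}{2q}\sum_{j\in J}(\psi_j-\sqrt2)_+\Big]\le C\Big(\frac{q^2}{T}\Big)^{1/4}+C\sqrt{\frac{n\log n}{T}}.$$

## 3 Estimation without the factor number

Fix $c_w>\bar\lambda/\sqrt{\underline\mu}$. By Lemma 1 below, the first $r$ eigenvectors are then $c_w$-flat with probability tending to one. In Example 1, the condition reads $c_w>1$. Let $\hat\chi^{\rm oracle}$ be the ordinary PC estimator with $r$ components, and define

$${\rm err}_{\rm avg}(\hat\chi)=\frac1{nT}\sum_{i,t}(\hat\chi_{it}-\chi_{it})^2,\qquad{\rm err}_{\max}(\hat\chi)=\max_i\frac1T\sum_t(\hat\chi_{it}-\chi_{it})^2 .$$

### 3.1 Scaled PC estimator

We measure the over-estimation error due to $k$ superfluous components by

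$$\Delta_k=\frac1{nT}\sum_{i,t}\{\hat\chi^{\rm sc}_{it}(r+k)-\hat\chi^{\rm oracle}_{it}\}^2 .$$

**Proposition 3.** *Let Assumptions 1–2 hold, and let $\ell_k$ be as in (3).*

*(i) For every sequence $1\le k\le m-r$, we have $\Delta_k=O_p\{k/(m\ell_k^2)\}$. In Example 1 with $q=k\wedge q_{\max}$, we have $\Delta_k\asymp_pk/(m\ell_k^2)$.*

*(ii) If $T=o(n^2)$, then*
$$\max_{r\le\hat r\le m}{\rm err}_{\max}\{\hat\chi^{\rm sc}(\hat r)\}=O_p\Big\{\log^{-2}\Big(\frac{n^2}{n+T}\Big)+\frac1m+\gamma_{nT}^2\Big\}=o_p(1).$$
*If $\liminf T/n^2>0$, then ${\rm err}_{\rm avg}\{\hat\chi^{\rm sc}(m)\}\asymp_p1$ in Example 1 with $q=q_{\max}$.*

*(iii) Let $\bar\sigma^2=(nT)^{-1}\sum_{i,t}\varepsilon_{it}^2$. If $n\le T=o(n^2)$, then*
$${\rm err}_{\rm avg}\{\hat\chi^{\rm sc}(n)\}\le\{\bar\sigma^2+o_p(1)\}\Big\{\frac{c_w^2}{2\log(n^2/T)}\Big\}^2,$$
*with equality in Example 1 with $q=q_{\max}$.*

Part (ii) covers every data-dependent choice $\hat r\ge r$. Part (iii) shows that the worst-case error of the untruncated estimator *increases* with $T$. A longer sample estimates the flat idiosyncratic eigenvectors more accurately, and scaling then treats them more like factors.

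### 3.2 Screened PC estimator

The logarithmic rates arise because (2) shrinks gently. Discarding the eigenvectors that are not flat gives

$$\hat\chi^{\rm scr}_t=\sum_{j\le m:\ \psi_j\le c_w}\hat w_j\hat w_j^\top x_t,\qquad\tilde r=|\{j\le m:\psi_j\le c_w\}| .$$

Neither quantity uses the sizes or the order of the non-zero eigenvalues.

**Proposition 4.** *Let Assumptions 1–2 hold.*

*(i) If $T=o(n\log n)$, then $\mathsf P(\tilde r=r,\ \hat\chi^{\rm scr}=\hat\chi^{\rm oracle})\to1$.*

*(ii) In general, $\tilde r-r=O_p(\sqrt T)$ and ${\rm err}_{\max}(\hat\chi^{\rm scr})=O_p(\sqrt T/n+1/m+\gamma_{nT}^2)$.*

*(iii) For any $c_w>\sqrt2$ and $\beta>0$, there is $\epsilon>0$ with the following property. In Example 1 with $n\log n\le\epsilon T$ and $q\le\epsilon\sqrt T$,*
$$\liminf\mathsf P\{\tilde r\ge r+q,\ {\rm err}_{\rm avg}(\hat\chi^{\rm scr})\ge q/n\}\ge1-\beta .$$

Thus neither the threshold $n\log n$ nor, up to $T\asymp n^2$, the rate $\sqrt T/n$ can be improved. The proof of (i) also allows $c_w\to\infty$ with $c_w^2=o\{n\log n/(n+T)\}$, a choice that needs no knowledge of $\bar\lambda$ or $\underline\mu$.

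**Remark 1 (Scope).** The two thresholds are limits of these flatness-based estimators. They are not limits of the estimation problem, since under Assumption 1 the eigenvalues identify $r$ for any relative size of $n$ and $T$. The peaks also grow slowly ($\sqrt{2\log n}\approx3.7$ at $n=1000$), so we make no claim about finite-sample superiority. Finally, our losses average over $t$, whereas the bound of Barigozzi and Cho (2020) for bounded $\hat r$ is uniform in $t$ and does not need Assumption 2.

## 4 Conclusions

Under a smoothness condition on the idiosyncratic component, the scaled PC estimator needs no factor number as long as $T=o(n^2)$, and flatness alone identifies the factors as long as $T=o(n\log n)$. Both conditions are sharp. We do not know whether the results extend to discrete data, or whether the untruncated estimator is consistent uniformly in $t$.

## Appendix A. Proofs of the main results

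### A.1 Preliminaries

We use the following standard facts; for (F3)–(F5), see Chapters 5 and 7 of Vershynin (2018).

**(F1)** On a compact connected Riemannian manifold with Ricci curvature at least $\rho>0$, a probability measure $\mu$ with $C^2$ density proportional to $e^{-\Psi}$ satisfies $W_2^2(\mu,\text{uniform})\le\rho^{-2}\int|\nabla\Psi|^2d\mu$, where $W_2$ is the Wasserstein distance (Bakry and Émery, 1985; Otto and Villani, 2000). For $SO(K)$ with the Frobenius metric, $\rho=(K-2)/4$ (Anderson et al., 2010, Appendix F).

**(F2)** A 1-Lipschitz function of a uniform unit vector $o\in\mathbb R^K$ has variance at most $1/(K-1)$.

**(F3)** If $o_0$ consists of $K_0$ fixed coordinates of $o$, then $|\sqrt{K/K_0}\,\|o_0\|-1|\le\epsilon$ with probability at least $1-2e^{-c\epsilon^2K_0}$.

**(F4)** (Sudakov–Fernique.) If $z_1,\dots,z_M$ have pairwise distances at least $\sqrt2a$ and $g$ is standard Gaussian, then $\mathsf E\max_lz_l^\top g\ge a\{1-o(1)\}\sqrt{2\log M}$ as $M\to\infty$.

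**(F5)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

We also use, without comment, that an $O_p$ or $o_p$ bound on a conditional expectation of a non-negative variable passes to the variable itself.

Peaks are scale invariant, so we take $\sigma=1$. Given $\mathcal G$, the matrix $X$ then has a density $e^{-\Phi}$ with $\nabla^2\Phi\preceq I$, and hence

$$\Phi(X+H)\le\Phi(X)+\langle\nabla\Phi(X),H\rangle+\tfrac12\|H\|_F^2 . \tag{4}$$

Almost surely, its singular values satisfy $d_1>\dots>d_m>0$, and $\hat\mu_j=d_j^2/T$. Write $X=UDV^\top$, choosing $(U,V)\in O(n)\times O(T)$ uniformly among all such decompositions. Denote the columns by $u_j$ and $v_j$, and take $\hat w_j=u_j$. Let $\mathcal D=\sigma(\mathcal G,d_1,\dots,d_m)$. Lebesgue measure is invariant under left and right orthogonal multiplication. Therefore,

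$$\text{given }\mathcal D,\ (U,V)\text{ has density proportional to }e^{-\Phi(UDV^\top)}\text{ with respect to Haar measure.} \tag{5}$$

The following lemmas are proved in Appendix B. Lemma 1 uses Assumption 1, and Lemmas 2–4 use only Assumptions 1(iii) and 2.

**Lemma 1.**

*(i) $\hat\mu_{r+1}/n=O_p(1/m)$ and $n^{-1}\sum_{j>r}\hat\mu_j=\bar\sigma^2+O_p(1/m)$.*

*(ii) ${\rm err}_{\rm avg}(\hat\chi^{\rm oracle})=O_p(1/m)$ and ${\rm err}_{\max}(\hat\chi^{\rm oracle})=O_p(1/m+\gamma_{nT}^2)$.*

*(iii) $\max_{j\le r}\psi_j\le\bar\lambda/\sqrt{\underline\mu}+o_p(1)$.*

**Lemma 2.** *We have $d_{r+1}=O_p(\sqrt{n+T})$ and $\mathsf E\|\nabla\Phi(X)\|\le5\sqrt{n+T}$.*

A *block* is a $\mathcal D$-measurable set $B\subset\{r+1,\dots,m\}$ of consecutive indices. Let $W_B=[u_j,\ j\in B]$, and let $\mathcal H_B$ be its column space.

**Lemma 3 (Coupling).** *There are $\mathcal D$-measurable $\tau_{r+1}\ge\dots\ge\tau_m$ with $\tau_{r+1}-\tau_m=O_p(\sqrt{n+T})$ and the following property. For a block $B$ of size $K\ge3$, put $\delta_B=\max_{j\in B}\tau_j-\min_{j\in B}\tau_j$. On an extended probability space, there is an orthonormal basis $W_B'$ of $\mathcal H_B$ whose law given $(\mathcal D,\mathcal H_B)$ is invariant under right multiplication by $SO(K)$, and*
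$$\mathsf E(\|W_B-W_B'\|_F^2\mid\mathcal D)\le12\,\delta_B^2 .$$

Let $\mathcal Q_L=\{u:\sqrt n\|u\|_\infty\le L\}$. For a subspace $\mathcal H$, let $\kappa_L(\mathcal H)$ be the mean distance from a uniform unit vector of $\mathcal H$ to $\mathcal H\cap\mathcal Q_L$. Let $N_B(L)=|\{j\in B:\psi_j\le L\}|$.

**Lemma 4.**

*(i) For a block of size at least 3, $\mathsf E\{N_B(L)\,\kappa_L(\mathcal H_B)^2\mid\mathcal D\}\le3+24\delta_B^2$.*

*(ii) There is an absolute constant $C_1\ge3$ such that $\dim\mathcal H\ge C_1e^{L^2}$ implies $\kappa_L(\mathcal H)^2\ge ce^{-L^2}$.*

The last two lemmas concern Example 1. Let $\Pi_s$ be the projection onto $\mathcal F_s$. Let $\mathcal R$ rotate each plane $\mathcal F_s$, $s<n/2$, by an independent uniform angle, and fix the complement of these planes. Lemma 5 is a version of the inequality of Salem and Zygmund (1954).

**Lemma 5.** *If $w\in\bigoplus_{s\in S}\mathcal F_s$ and $S$ is contained in $M$ consecutive integers, then $\mathsf E\sqrt n\|\mathcal Rw\|_\infty\le(\sqrt{2\log M}+C)\|w\|$.*

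**Lemma 6.** *In Example 1 with $T\ge C_0n$ and $n$ large, there is an event $\mathcal A$, invariant under $X\mapsto\mathcal RX$ and of probability at least $1-2e^{-n/2}$, with the following properties.*

*(i) On $\mathcal A$, for every $j\in J$, we have $\hat\mu_j\in[4/3,4]$ and $\|\hat w_j-\sum_{s\le q}\Pi_s\hat w_j\|\le C\sqrt{n/T}$.*

*(ii) There are functions $\omega_j$ of the sample eigenvalues such that, for all $\rho\ge\max\{4T^{-1/2},1/(7q)\}$,*
$$\mathsf E\Big[\frac{\mathbb I_{\mathcal A}}{2q}\sum_{j\in J}\ \sum_{s\le q:\,|\theta_s-\omega_j|>\rho}\|\Pi_s\hat w_j\|^2\Big]\le\frac C\rho\Big(\frac qT+\frac1{\sqrt T}\Big).$$

### A.2 Proof of Proposition 1

**Part (i).** We show that a flat eigenvector can be moved into about $n^2/2$ disjoint sets, each time at a moderate cost in density. Fix $M\ge1$, and put $\bar d=M\sqrt{n+T}$ and $h^2=\log n/(726\bar d^2)$, so that $h\to0$. For $r<j\le m$, let

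$$\mathcal B_j=\{\|u_j\|_\infty\le h,\ d_{r+1}\le\bar d,\ \|\nabla\Phi(X)\|\le\bar d\}.$$

By Lemma 2 and a union bound, it suffices to prove that $\mathsf P(\mathcal B_j)\le3n^{-3/2}$ for large $n$.

Condition on $\mathcal D$, $V$ and $u_1,\dots,u_r$. Let $P$ project onto the orthogonal complement of $u_1,\dots,u_r$. Since $\sum_i\|(I-P)e_i\|^2=r$, at least $n-900r$ indices satisfy $\|(I-P)e_i\|\le1/30$. For two such indices $i\ne i'$, put $a_0=(e_i+e_{i'})/\sqrt2$ and $a=Pa_0/\|Pa_0\|$. Then $\|a-a_0\|\le0.1$.

Write $u_j=a\sin\phi+b\cos\phi$, where $b\perp a$ is a unit vector and $|\phi|<\pi/2$. Let $R_\alpha$ be the rotation by $\alpha$ from $b$ towards $a$, and set $U^\circ=R_{-\phi}U$. Under the conditioned Haar measure, $\phi$ is independent of $U^\circ$ and has density proportional to $\cos^{n-r-2}\phi$. By (5), the actual density of $\phi$, given also $U^\circ$, is proportional to

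$$\mathfrak p(\phi)=\cos^{n-r-2}(\phi)\,e^{-\Phi(X_\phi)},\qquad X_\phi=R_\phi U^\circ DV^\top .$$

Let $\alpha=\arcsin(10h)\le11h$, and take a value of $\phi$ at which $\mathcal B_j$ holds. Then $|\sin\phi|\le2h$. If $\Pi$ projects onto the plane of $a$ and $b$, then $\|\Pi X_\phi\|\le d_{r+1}\le\bar d$. Consequently,

$$\|X_{\phi\pm\alpha}-X_\phi\|_F^2\le2\alpha^2\bar d^2,\qquad X_{\phi+\alpha}+X_{\phi-\alpha}-2X_\phi=-2(1-\cos\alpha)\Pi X_\phi .$$

The last matrix has nuclear norm at most $2\alpha^2\bar d$, so (4) gives

$$\Phi(X_{\phi+\alpha})+\Phi(X_{\phi-\alpha})-2\Phi(X_\phi)\le4\alpha^2\bar d^2.$$

For large $n$, we also have $\cos(\phi+\alpha)\cos(\phi-\alpha)=\cos^2\phi-\sin^2\alpha\ge e^{-2\alpha^2}\cos^2\phi$. As $n\le\bar d^2$, the inequality of arithmetic and geometric means yields

$$\mathfrak p(\phi+\alpha)+\mathfrak p(\phi-\alpha)\ge2e^{-3\alpha^2\bar d^2}\mathfrak p(\phi)\ge2n^{-1/2}\mathfrak p(\phi). \tag{6}$$

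Next, $R_{\pm\alpha}u_j=u_j\cos\alpha\pm10h(a\cos\phi-b\sin\phi)$, and the vector in brackets is within $0.2$ of $a_0$. Hence $\|R_{\pm\alpha}u_j\mp10ha_0\|_\infty\le3h$. Since $10/\sqrt2-3>3$, both rotated vectors belong to

$$\mathcal C_{ii'}=\big\{u:\ \{l:|u_l|>3h\}=\{i,i'\}\big\}.$$

Integrate (6) over the values of $\phi$ at which $\mathcal B_j$ holds, and then over $U^\circ$. Under the initial conditioning, this gives $\mathsf P(u_j\in\mathcal C_{ii'})\ge n^{-1/2}\mathsf P(\mathcal B_j)$. The sets $\mathcal C_{ii'}$ are disjoint, so $\mathsf P(\mathcal B_j)\le n^{1/2}/\binom{n-900r}{2}\le3n^{-3/2}$.

**Part (ii).** Group the indices $j>r$ by the integer part of $\tau_j$. This gives at most $\tau_{r+1}-\tau_m+2$ blocks, each with $\delta_B\le1$. If $|B|<C_1e^{L^2}$, then trivially $N_B(L)<C_1e^{L^2}$. Otherwise, Lemma 4 gives $\mathsf E\{N_B(L)\mid\mathcal D\}\le Ce^{L^2}$. Thus

$$\mathsf E\{N(L)\mid\mathcal D\}\le Ce^{L^2}(\tau_{r+1}-\tau_m+2)=O_p(e^{L^2}\sqrt{n+T}).$$

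**Part (iii).** We use the coupling on two scales. The larger scale shows that typical vectors in the span of a small block have large peaks. The smaller scale transfers this to the eigenvectors. Write $\xi=\xi_k$, fix $\epsilon\in(0,1/20)$, and set

$$K_0=\lfloor\xi^{1/3}\rfloor,\quad K=K_0\lfloor\xi^{2/3-\epsilon}\rfloor,\quad M=\lfloor\xi^{1-2\epsilon}\rfloor,\quad L=(1-7\epsilon)\sqrt{2\log\xi}.$$

Since $\xi\le k$, we have $K=o(k)$. Divide $\{r+1,\dots,r+k\}$ into blocks of size $K$, discarding the remainder, and divide each of these into blocks of size $K_0$. Pick a large block $B$ and a small block $B_0\subset B$ uniformly at random, independently of the data. As $\epsilon$ is arbitrary, it suffices to show that $N_{B_0}(L)/K_0\to0$ in probability. By Lemma 3,

$$\delta_B=O_p(K\xi^{-1/2}),\qquad\delta_{B_0}=O_p(K_0\xi^{-1/2})=o_p(1),\qquad\|W_B-W_B'\|_F^2=o_p(K).$$

Let $P$ project onto $\mathcal H_B$, and let $y_i,y_i'\in\mathbb R^K$ be the rows of $W_B,W_B'$. Both families have Gram matrix $P$. Draw $i_1,\dots,i_M$ independently, with probabilities proportional to $P_{ii}\,\mathbb I\{P_{ii}\ge(1-\epsilon)K/n\}$. The normalising constant is at least $\epsilon K$. Define

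$$z_l=\sqrt{\frac{K}{K_0P_{i_li_l}}}\;y_{i_l}\big|_{B_0},\qquad\varrho_{ll'}=\frac{P_{i_li_{l'}}}{\sqrt{P_{i_li_l}P_{i_{l'}i_{l'}}}},$$

and define $z_l'$ in the same way from $y'_{i_l}$. We make three observations.

(a) Averaging over $B_0$ and $i_1$ bounds the conditional mean of $\|z_1-z_1'\|^2$ by $\|W_B-W_B'\|_F^2/(\epsilon K)=o_p(1)$.

(b) We have $\mathsf E\varrho_{12}^2\le\|P\|_F^2/(\epsilon K)^2=1/(\epsilon^2K)$. Hence $\mathsf P(\max_{l\ne1}|\varrho_{1l}|>\epsilon)\le M/(\epsilon^4K)\to0$.

(c) By the invariance of $W_B'$ and (F3), with probability at least $1-2M^2e^{-c\epsilon^2K_0}\to1$, we have $\|z_l'\|\le1+\epsilon$ and $\|z_l'-z_{l'}'\|\ge(1-\epsilon)\sqrt{2-2\varrho_{ll'}}$ for all $l,l'$.

By exchangeability and Markov's inequality, with probability tending to one there is a set $S$ of at least $M/2$ indices such that, for distinct $l,l'\in S$,

$$\|z_l\|\le2,\qquad\|z_l-z_{l'}\|\ge\sqrt2(1-\epsilon)^{3/2}-2\epsilon\ge\sqrt2(1-3\epsilon).$$

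On this event, define a function on $\mathcal H_{B_0}$ by

$$\Upsilon(W_{B_0}o)=\sqrt{(1-\epsilon)K_0}\,\max_{l\in S}|z_l^\top o|,\qquad o\in\mathbb R^{K_0}.$$

It is $2\sqrt{K_0}$-Lipschitz. Moreover, $\Upsilon(u)\le\sqrt n\|u\|_\infty$, because $P_{i_li_l}\ge(1-\epsilon)K/n$. A standard Gaussian vector in $\mathbb R^{K_0}$ has mean length at most $\sqrt{K_0}$. Hence, by (F4), the mean of $\Upsilon$ on the unit sphere is, for large $\xi$, at least

$$\{1-o(1)\}\sqrt{1-\epsilon}\,(1-3\epsilon)\sqrt{2(1-2\epsilon)\log\xi}\ \ge\ (1-6\epsilon)\sqrt{2\log\xi}.$$

Since $\Upsilon\le L$ on $\mathcal H_{B_0}\cap\mathcal Q_L$, we conclude that $\kappa_L(\mathcal H_{B_0})^2\ge\epsilon^2\log\xi/(2K_0)$ with probability tending to one. Lemma 4(i), applied to $B_0$, now gives $N_{B_0}(L)/K_0=O_p(1/\log\xi)$. ∎

### A.3 Proof of Proposition 2

Take $\mathcal R$ independent of $X$. Then $\mathcal RX$ has the law of $X$, the same sample eigenvalues, and eigenvectors $\mathcal R\hat w_j$. We may therefore replace $\hat w_j$ by $\mathcal R\hat w_j$ and apply Lemma 5 conditionally on $X$.

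The complement of all the planes $\mathcal F_s$ is spanned by the constant vector and, for even $n$, the alternating vector. Any $w$ in this complement satisfies $\sqrt n\|w\|_\infty\le\sqrt2\|w\|$. Lemma 5 with $M=n$ then gives (i).

By the same argument and Lemma 6(i), the component of $\hat w_j$ orthogonal to $\bigoplus_{s\le q}\mathcal F_s$ contributes at most $C\sqrt{n\log n/T}$ to the expectations in (ii) and (iii). It contributes at most $\sqrt2$ if $q=q_{\max}$.

For $\rho_l=2^l\rho_0$, split the frequencies $s\le q$ into the core $\{|\theta_s-\omega_j|\le\rho_0\}$ and the shells $\{\rho_{l-1}<|\theta_s-\omega_j|\le\rho_l\}$, $l\ge1$. The set with index $l\ge0$ lies within at most $1+6q\rho_l$ consecutive integers.

For (ii), put $\xi=e+q^2/T$ and $\rho_0=4(1/q+q/T)\log\xi$. This is admissible in Lemma 6(ii), as $1/q+q/T\ge2T^{-1/2}$. We have $1+6q\rho_l\le25\cdot2^l\xi\log\xi$, so by Lemma 5 the core contributes at most $\sqrt{2\log\xi}+C$. By Lemma 6(ii), the component in shell $l$ has mean squared norm at most $C2^{-l}/\log\xi$. By Lemma 5 and Jensen's inequality, the shells contribute at most

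$$C\sum_{l\ge1}\{2^{-l}(l+\log\xi)/\log\xi\}^{1/2}\le C .$$

For (iii), take $\rho_0=1/(7q)\ge4T^{-1/2}$. The core contains at most one frequency, so its contribution to $\psi_j$ never exceeds $\sqrt2$. The shells contribute at most $C\sum_{l\ge1}(l\,2^{-l}q/\sqrt T)^{1/2}\le C(q^2/T)^{1/4}$. ∎

### A.4 Proof of Proposition 3

By Lemma 1(iii), we may work on the event that $\nu_1=\dots=\nu_r=1$. Orthogonality of the principal components gives

$$\frac1T\sum_t\{\hat\chi^{\rm sc}_{it}(r+k)-\hat\chi^{\rm oracle}_{it}\}^2=\sum_{j=r+1}^{r+k}\nu_j^{-4}\hat w_{ij}^2\hat\mu_j,\qquad\Delta_k=\frac1n\sum_{j=r+1}^{r+k}\nu_j^{-4}\hat\mu_j . \tag{7}$$

The matrix of common components has rank at most $r$. The Eckart–Young theorem and Lemma 1(ii) thus give

$$\Delta_k\le{\rm err}_{\rm avg}\{\hat\chi^{\rm sc}(r+k)\}\le\{\Delta_k^{1/2}+O_p(m^{-1/2})\}^2 . \tag{8}$$

**Part (i), upper bound.** By (7) and Lemma 1(i), $\Delta_k\le O_p(1/m)\sum_{j=r+1}^{r+k}\psi_j^{-4}$. Proposition 1(i) bounds the sum by $O_p[k\{(n+T)/(n\log n)\}^2]$.

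The sum is also at most $N(L)+kL^{-4}$, where we take $L^2=\frac14\log(e+\xi_k)$. If $L<1$, then $N(L)=0$. Otherwise, Proposition 1(ii) gives $N(L)=O_p(k\xi_k^{-1/4})=O_p(kL^{-4})$. The smaller of the two bounds on the sum is $O_p(k/\ell_k^2)$.

**Part (i), lower bound.** Since $\nu_j\le\psi_j$, Jensen's inequality gives, for any $k'\le k$,

$$\Delta_k\ge\frac{k'\hat\mu_{k'+1}}n\Big(\frac1{k'}\sum_{j=2}^{k'+1}\psi_j\Big)^{-4}.$$

If $T\ge C_0n$, take $k'=q\ge k/3$. By Proposition 2(ii), the average peak is $O_p(\sqrt{\ell_k})$, and $\hat\mu_{k'+1}\ge4/3$ on $\mathcal A$.

If $T<C_0n$, take $k'=k\wedge(\lfloor m/4\rfloor-1)$, which is at least $k/5$ for large $m$. Here $\ell_k\asymp\log n$, and Proposition 2(i) bounds the average peak by $O_p(\sqrt{\ell_k})$. Write $X=\Gamma_x^{1/2}Z$, where $Z$ is standard Gaussian and $\Gamma_x={\rm Var}(x_t)\succeq I$. Apply (F5) to an $(n\vee T)\times\lfloor m/4\rfloor$ submatrix of $Z$ or $Z^\top$. With probability tending to one, this gives $d_{k'+1}\ge\sqrt{n\vee T}/4$, that is, $\hat\mu_{k'+1}/n\ge1/(16m)$. The lower bound follows in both cases.

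**Part (ii).** The first expression in (7) increases with $k$, so by Lemma 1(ii) it suffices to bound it for $k=m-r$. Note that $\max_i\sum_j\hat w_{ij}^2\hat\mu_j=\max_iT^{-1}\sum_tx_{it}^2=O_p(1)$.

If $T\le n$, Proposition 1(i) gives $\max_{j>r}\nu_j^{-4}=O_p(\log^{-2}n)$, as required. If $T>n$, put $\xi=n^2/(n+T)$ and $L^2=\frac14\log\xi$. Separating the $L$-flat eigenvectors from the others gives, uniformly in $i$, the bound

$$N(L)L^2\hat\mu_{r+1}/n+O_p(L^{-4})=O_p(\xi^{-1/4}\log\xi+\log^{-2}\xi)=O_p(\log^{-2}\xi).$$

When $\liminf T/n^2>0$, we have $\ell_{n-1}\asymp1$, and the converse follows from (i) and (8).

**Part (iii).** Put $k=n-r$ and $\ell=\log(n^2/T)=\log\xi_k+O(1)$. Here $\hat\mu_{r+1}=O_p(1)$. Fix $\epsilon\in(0,1)$ and split the sum $\Delta_k$ in (7) into three parts.

- The terms with $\psi_j^2\le\ell/4$ contribute $O_p(e^{-\ell/4})$, by Proposition 1(ii).
- The terms with $\ell/4<\psi_j^2\le(2-\epsilon)\ell$ contribute $o_p(\ell^{-2})$, by Proposition 1(iii).
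- The remaining terms contribute at most $\{\bar\sigma^2+o_p(1)\}c_w^4/\{(2-\epsilon)\ell\}^2$, by Lemma 1(i).

As $\epsilon$ is arbitrary and $1/m=o(\ell^{-2})$, the upper bound follows from (8).

In Example 1 with $q=q_{\max}$, let $j$ be uniform on $J$ and put $Y=\mathbb I_{\mathcal A}\psi_j/\sqrt{2\ell}$, omitting the indicator if $T<C_0n$. Proposition 2(i)–(ii) gives $\limsup\mathsf EY\le1$. Proposition 1(iii) gives $\mathsf P(Y<1-\epsilon)\to0$ for every $\epsilon>0$. Hence $Y\to1$ in probability, and all but $o_p(n)$ spurious eigenvectors satisfy $\psi_j^2\le(2+\epsilon)\ell$. The reverse inequality now follows from (7), (8) and Lemma 1(i). ∎

### A.5 Proof of Proposition 4

By Lemma 1(iii), with probability tending to one, $\tilde r=r+N(c_w)$ and

$$\max_i\frac1T\sum_t(\hat\chi^{\rm scr}_{it}-\hat\chi^{\rm oracle}_{it})^2\le N(c_w)\,c_w^2\,\hat\mu_{r+1}/n .$$

Part (i) follows from Proposition 1(i). By Lemma 1, part (ii) follows from (i) when $T\le n$, and from Proposition 1(ii) when $T>n$.

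For (iii), Proposition 2(iii) bounds the expected proportion of $j\in J$ with $\psi_j>c_w$ by $C\sqrt\epsilon/(c_w-\sqrt2)+o(1)$. For small $\epsilon$, Markov's inequality shows that at least $q$ of these eigenvectors are retained with probability at least $1-\beta-o(1)$. Each has $\hat\mu_j\ge4/3$ on $\mathcal A$, so the Eckart–Young theorem gives ${\rm err}_{\rm avg}(\hat\chi^{\rm scr})\ge q/n$. ∎

## Appendix B. Further proofs

### B.1 Proofs of Lemmas 1–4

*Proof of Lemma 1.* Weyl's inequalities give $d_{r+1}\le\|\mathcal E\|$ and

$$\|\mathcal E\|_F^2-2r\|\mathcal E\|^2\le\sum_{j>r}d_j^2\le\|\mathcal E\|_F^2,$$

which proves (i). They also give $\hat\mu_r/n\to\underline\mu$ in probability.

Let $\hat P$ and $P_F$ project onto the span of $v_1,\dots,v_r$ and the column space of $F$, respectively. With probability tending to one they have equal rank, and then

$$\|\hat P-P_F\|=\|(I-P_F)\hat P\|\le\|X(I-P_F)\|/d_r\le\|\mathcal E\|/d_r=O_p(m^{-1/2}).$$

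The oracle error matrix is $X(\hat P-P_F)+\mathcal EP_F$. Uniformly in $i$, the rows of $X$ and $\mathcal EP_F$ have squared norms $O_p(T)$ and $O_p(T\gamma_{nT}^2)$. Also, $\|\mathcal EP_F\|_F^2\le r\|\mathcal E\|^2$. This proves (ii).

Finally, for $j\le r$ and uniformly in $i$, we have $\hat w_{ij}^2\hat\mu_j\le T^{-1}\sum_t(\hat\chi^{\rm oracle}_{it})^2\le\bar\lambda^2+o_p(1)$, which proves (iii). ∎

*Proof of Lemma 2.* The first claim follows from $d_{r+1}\le\|\mathcal E\|$. For fixed $H$, inequality (4) gives

$$1=\int e^{-\Phi(x-H)}dx\ge e^{-\|H\|_F^2/2}\,\mathsf E\big(e^{\langle\nabla\Phi(X),H\rangle}\mid\mathcal G\big).$$

Thus $u^\top\nabla\Phi(X)v$ is sub-Gaussian with variance proxy one for any fixed unit vectors $u,v$. Taking $1/4$-nets of the two spheres, of sizes at most $9^n$ and $9^T$, we get $\mathsf E\|\nabla\Phi(X)\|\le2\sqrt{2(n+T)\log9}$. ∎

*Proof of Lemma 3.* For $r<j<l\le m$, rotate the pairs $(u_j,u_l)$ and $(v_j,v_l)$ by the same angle. Let $\partial_{jl}$ denote differentiation in this angle at zero. Direct calculation gives

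$$\partial_{jl}X=\pm(d_j-d_l)(u_jv_l^\top+u_lv_j^\top),\qquad\partial_{jl}^2X=-2(d_j-d_l)(u_jv_j^\top-u_lv_l^\top).$$

The rotation preserves Haar measure, so $\partial_{jl}^2e^{-\Phi}$ has Haar integral zero. Put

$$a_j=d_j-\mathsf E\{u_j^\top\nabla\Phi(X)v_j\mid\mathcal D\}.$$

By (5), the chain rule and $\nabla^2\Phi\preceq I$,

$$\begin{aligned}\mathsf E\{(\partial_{jl}\Phi)^2\mid\mathcal D\}=\mathsf E(\partial_{jl}^2\Phi\mid\mathcal D)&\le\mathsf E\{\|\partial_{jl}X\|_F^2+\langle\nabla\Phi,\partial_{jl}^2X\rangle\mid\mathcal D\}\\&=2(d_j-d_l)(a_j-a_l).\end{aligned} \tag{9}$$

The left-hand side is non-negative and $d_j>d_l$. Therefore $a_j$ is non-increasing in $j$. This is the key point, because the increments of $a_j$ then add up to its range.

Set $\tau_j=d_j+a_j$. This sequence is decreasing, and (9) is at most $(\tau_j-\tau_l)^2/2$. By Lemma 2,

$$\tau_{r+1}-\tau_m\le2d_{r+1}+2\mathsf E(\|\nabla\Phi(X)\|\mid\mathcal D)=O_p(\sqrt{n+T}).$$

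Now let $SO(K)$ act by simultaneous right multiplication on the columns of $U$ and $V$ indexed by $B$. The action is free, preserves Haar measure and fixes $\mathcal H_B$. Given $\mathcal D$ and the orbit of $(U,V)$, the position on the orbit has density proportional to $e^{-\Phi}$ on $SO(K)$.

The generators of the plane rotations are orthogonal and have squared Frobenius norm two. So the squared gradient of $\Phi$ along the orbit is $\frac12\sum_{j<l}(\partial_{jl}\Phi)^2$, where $j,l\in B$. Its mean given $\mathcal D$ is at most $K(K-1)\delta_B^2/8$.

On each orbit, use (F1) to couple the position optimally with a uniform one, and let $W_B'$ be the resulting basis. Frobenius distance is at most geodesic distance, and therefore

$$\mathsf E(\|W_B-W_B'\|_F^2\mid\mathcal D)\le\frac{16}{(K-2)^2}\cdot\frac{K(K-1)}8\,\delta_B^2\le12\,\delta_B^2 .\qquad∎$$

*Proof of Lemma 4.* Let $K=\dim\mathcal H$, $\kappa=\kappa_L(\mathcal H)$ and $g(u)={\rm dist}(u,\mathcal H\cap\mathcal Q_L)$. The function $g$ is 1-Lipschitz.

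(i) Take $\mathcal H=\mathcal H_B$. Each column $u_j'$ of $W_B'$ is conditionally uniform on the unit sphere of $\mathcal H_B$. If $u_j$ is $L$-flat, then $g(u_j)=0$, so $\kappa\le|g(u_j')-\kappa|+\|u_j-u_j'\|$. Squaring and summing gives

$$N_B(L)\kappa^2\le2\sum_{j\in B}\{g(u_j')-\kappa\}^2+2\|W_B-W_B'\|_F^2.$$

By (F2) and Lemma 3, the conditional mean of the right-hand side is at most $2K/(K-1)+24\delta_B^2$.

(ii) Let $P$ project onto $\mathcal H$, and let $u$ and $o$ be uniform unit vectors in $\mathcal H$ and $\mathbb R^K$. The $i$-th entry of $u$ is distributed as $\sqrt{P_{ii}}\,o_1$. For $a,b\ge0$, the map $y\mapsto(a\sqrt y-b)_+^2$ is convex. Since $\sum_iP_{ii}=K$, Jensen's inequality gives

$$\mathsf Eg(u)^2\ge\sum_i\mathsf E\big(\sqrt{P_{ii}}\,|o_1|-L/\sqrt n\big)_+^2\ge\mathsf E(\sqrt K|o_1|-L)_+^2 .$$

For $y^2\le K/10$, the density of $\sqrt Ko_1$ at $y$ is at least $c(1-y^2/K)^{K/2}\ge ce^{-5y^2/9}$. For large $C_1$, this range includes $[L+1,L+2]$. Hence $\mathsf Eg(u)^2\ge ce^{-5(L+2)^2/9}\ge c'e^{-L^2}$. By (F2), $\kappa^2\ge c'e^{-L^2}-1/(K-1)$, which is at least $c'e^{-L^2}/2$ for large $C_1$. ∎

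### B.2 Proofs of Lemmas 5–6

*Proof of Lemma 5.* We have $\sqrt n\|\mathcal Rw\|_\infty\le\sqrt2\sup_x|Z(x)|$, where $Z(x)=\sum_{s\in S}\|\Pi_sw\|e^{{\rm i}(\vartheta_s+sx)}$ and the phases $\vartheta_s$ are independent and uniform. Shifting the frequencies into $[0,M)$ leaves $|Z|$ unchanged, and Bernstein's inequality then gives $\sup|Z'|\le M\sup|Z|$.

For $\beta\in(0,1/2]$, there is consequently a deterministic grid of at most $CM/\beta^2$ pairs $(x,\alpha)$ on which $\max{\rm Re}\{e^{{\rm i}\alpha}Z(x)\}\ge(1-\beta)\sup|Z|$. Since

$$\mathsf Ee^{t\sqrt2\cos\vartheta_s}=\sum_{l\ge0}\frac{(t^2/2)^l}{(l!)^2}\le e^{t^2/2},$$

each variable $\sqrt2\,{\rm Re}\{e^{{\rm i}\alpha}Z(x)\}$ is sub-Gaussian with variance proxy $\|w\|^2$. The required expectation is thus at most $(1-\beta)^{-1}\sqrt{2\log(CM/\beta^2)}\,\|w\|$. Take $\beta=1/(2+\log M)$. ∎

*Proof of Lemma 6.* (i) Let $\mathcal A$ be the event that all singular values of $\Gamma_x^{-1/2}X$ are within $2\sqrt n$ of $\sqrt T$. It has the stated probability by (F5), and it is invariant because $\mathcal R$ commutes with $\Gamma_x$. On $\mathcal A$, for large $C_0$,

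$$\|\hat\Gamma_x^{-1}-\Gamma_x^{-1}\|\le C\sqrt{n/T}\le1/12.$$

The eigenvalues of $\Gamma_x^{-1}$ are $1/(n+1)$, the $\theta_s$ (twice each), and $1$ on any remaining directions. By Weyl's inequality, $1/\hat\mu_j\in[1/4,3/4]$ for $j\in J$, and $\hat\mu_j\le12/11$ for $j>2q+1$. Moreover, $\|(\Gamma_x^{-1}-\hat\mu_j^{-1}I)\hat w_j\|\le C\sqrt{n/T}$. Both $1/(n+1)$ and $1$ are at distance at least $1/5$ from $[1/4,3/4]$, so (i) follows.

(ii) We use a leave-one-out resolvent calculation in the manner of Silverstein and Bai (1995). Put $\eta=T^{-1/2}$, and let $\mathcal X=(4/3+\eta\mathbb Z)\cap[4/3,4]$. For $x\in\mathcal X$ and $z=x+{\rm i}\eta$, let

$$\zeta=\zeta(x)=T^{-1}{\rm tr}\,(X^\top X/T-z)^{-1}.$$

Let $x_j$ be the point of $\mathcal X$ nearest to $\hat\mu_j$, and set $\omega_j=-{\rm Re}\,\zeta(x_j)$.

Fix $x$, a frequency $s\le q$ and a unit vector $h\in\mathcal F_s$. Then $g=\sqrt{\theta_s}X^\top h$ is standard Gaussian and independent of $G_0=\{X^\top(I-hh^\top)X/T-z\}^{-1}$. Put $Q=g^\top G_0g/T$ and $\zeta_0={\rm tr}\,G_0/T$. The Sherman–Morrison formula gives $\sum_j(h^\top\hat w_j)^2\hat\mu_j/(\hat\mu_j-z)=Q/(\theta_s+Q)$. Taking imaginary parts,

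$$Y:=\sum_j(h^\top\hat w_j)^2\frac{\hat\mu_j\eta}{|\hat\mu_j-z|^2}=\frac{\theta_s\,{\rm Im}\,Q}{|\theta_s+Q|^2},\qquad0\le Y\le\frac{|z|}\eta\le\frac5\eta .$$

A rank-one perturbation changes the trace of the resolvent by at most $1/\eta$, so $|\zeta-\zeta_0|\le\eta$. Given $G_0$, the variable $Q$ has mean $\zeta_0$ and variance $2\|G_0\|_F^2/T^2=2\eta\,{\rm Im}\,\zeta_0$.

Let $b=|\theta_s+{\rm Re}\,\zeta_0|$. Splitting according to whether $|Q-\zeta_0|\le b/2$, and using Chebyshev's inequality, we obtain

$$\mathsf E(Y\mid G_0)\le\frac{4\,{\rm Im}\,\zeta_0}{b^2}+\frac5\eta\cdot\frac{8\eta\,{\rm Im}\,\zeta_0}{b^2}=\frac{44\,{\rm Im}\,\zeta_0}{b^2}.$$

Since $\rho\ge4\eta$, the event $|\theta_s+{\rm Re}\,\zeta|>\rho$ implies $b>3\rho/4$. The latter event depends only on $G_0$, and it implies $4b^2\ge\rho^2+(\theta_s+{\rm Re}\,\zeta)^2$. Hence

$$\mathsf E\big[Y\,\mathbb I\{|\theta_s+{\rm Re}\,\zeta|>\rho\}\big]\le C\,\mathsf E\,\frac{{\rm Im}\,\zeta+\eta}{\rho^2+(\theta_s+{\rm Re}\,\zeta)^2}. \tag{10}$$

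On $\mathcal A$, we have $\sum_{j\in J:\,x_j=x}(h^\top\hat w_j)^2\le\frac32\eta Y$. For any real $\omega$,

$$\sum_{s\le q}\{\rho^2+(\theta_s-\omega)^2\}^{-1}\le\rho^{-2}+3\pi q/\rho\le Cq/\rho.$$

Sum (10) over an orthonormal basis of each $\mathcal F_s$, over $s\le q$ and over $x\in\mathcal X$. The expectation in (ii) is then at most

$$\frac C\rho\Big\{\eta+\mathsf E\sum_{x\in\mathcal X}\eta\,{\rm Im}\,\zeta(x)\Big\}=\frac C\rho\Big\{\eta+\frac1T\,\mathsf E\sum_\mu\sum_{x\in\mathcal X}\frac{\eta^2}{(\mu-x)^2+\eta^2}\Big\},$$

where $\mu$ ranges over the $T$ eigenvalues of $X^\top X/T$. The inner sum is always at most $1+\pi$, and it is at most $C\eta$ if $\mu\le12/11$. The expected number of eigenvalues exceeding $12/11$ is at most $2q+1+2ne^{-n/2}\le Cq$. The last display is therefore at most $C(\eta+q/T)/\rho$. ∎
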